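\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The fastest rate in the Gibbs conditional theorem\\ under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ i.i.d.\ real random variables with a density be conditioned on the value of their sum. We prove that, whatever the density and the level, the law of $k$ of them is at variation distance at least $c(k/n)^{5/2}$ from every product measure if $3\le k<n$, and at least $cn^{-3}$ if $k=2<n$. The tilted product measure attains both orders, along suitable extreme levels, for a density proportional to $e^{-g+q}$. Here $g$ is any prescribed regular, superlinear, convex function, and $q$ is smooth and unbounded but grows as slowly as we wish. When $k=o(n)$, the approximation can fail completely for $k+1$ summands at the same levels. The examples come from a universality theorem, proved with Riesz products: every exchangeable law with zero sum is a weak limit of the rescaled conditional laws of this one density.
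\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $p$, write $X_1^k:=(X_1,\dots,X_k)$, and let $S_1^n$ be the sum of the $n$ variables. When the moment generating function $\Phi$ of $X_1$ is finite, let $\Pi^a$ be the law with mean $a$ and density of the form $e^{tx}p(x)/\Phi(t)$. The Gibbs conditional principle says that, given $S_1^n=na$, the law of $X_1^k$ is close to $(\Pi^a)^{\otimes k}$. The purpose of this paper is to find how close it can possibly be.

For a fixed level $a$ the question is classical. Zabell \cite{Zabell} obtained the rate $1/n$ for one summand. Csisz\'ar \cite{Csiszar} and Dembo and Zeitouni \cite{DZ} treated conditioning events of positive probability, and Broniatowski and Caron \cite{BCaron} treated long runs; see also the recent work \cite{CF} on log-concave summands. The most precise result for our purpose is due to Diaconis and Freedman \cite{DF}. For a smooth exponential family with uniformly bounded standardized fourth moments, they show that the variation distance is equivalent to a constant times $k/n$ when $k\to\infty$ and $k/n\to0$, uniformly in the level.

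Biret, Broniatowski and Cao \cite{BBC}, following \cite{BC}, study extreme deviations, that is, levels $a=a_n\to\infty$. Their densities are $p=e^{-g+q}$, with $g$ convex and regular and $q$ bounded. Let $s^2$ be the variance of $\Pi^{a_n}$. When $a_n=o(s\sqrt n)$ they state a pointwise product approximation for a fixed number of summands, with relative error $o(n^{-1/2})$. When $a_n$ is of order $s\sqrt n$ they obtain a different approximation, and they interpret the change as a threshold for asymptotic independence. They also remark that independence is lost when $k$ is close to $n$.

Under extreme deviation the shape of $\Pi^{a_n}$ may change with $n$. So the order $k/n$ need not be a barrier, and the last remark requires a proof. We show that the true barrier is
\begin{equation}\label{tau}
\tau_{n,2}:=n^{-3},\qquad \tau_{n,k}:=(k/n)^{5/2}\quad(3\le k<n).
\end{equation}
For every density and every level, the conditional law of $X_1^k$ is at variation distance at least $c\tau_{n,k}$ from every product measure (Theorem \ref{thm:lower}). No moment or smoothness condition is needed. Conversely, the Gibbs approximation has error at most $C\tau_{n,k}$ at suitable extreme levels, for a density $e^{-g+q}$ in which $g$ is any of the functions allowed in \cite{BBC} and $|q|$ is bounded by any prescribed function tending to infinity (Theorem \ref{thm:sharp}). The same order is attained along any prescribed strictly increasing sequence of positive levels tending to infinity, if the shape of the light-tailed density is left free. Moreover, for every $k_n=o(n)$, it can happen that $k_n$ summands are asymptotically independent while $k_n+1$ are not.

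We are not aware of an earlier lower bound that is free of regularity assumptions, or of an earlier example attaining (\ref{tau}). Our examples lie outside the class of \cite{BBC}, since $q$ is unbounded. When $g$ is prescribed, we give no bound on the size of the levels.

The exponent $5/2$ arises as follows. Suppose that a bounded number of summands carry the sum and that the others are nearly zero. The constraint makes pairs of large summands rarer than under independence, which costs $(k/n)^2$. This deficit can be filled by a cluster of $r$ additional large summands which appears with probability of order $r^{-2}$. The remaining error is $(k/n)^2/r+(k/n)^3r$, and the best choice is $r=\sqrt{n/k}$. When $k=2$ there are no triples, and $r$ may be of order $n$.

Several tools are borrowed. Random vectors with a constant sum are known as joint mixes; see \cite{PW,KLW}. The polynomial construction of $k$-wise independent variables is due to Joffe \cite{Joffe}. Correcting low-order correlations by mixing in a rare component is a familiar device in limited independence; see \cite{OZ}. For Riesz products see \cite[Chapter V]{Zygmund}. Placing a dense family of targets in the tail of one distribution is the idea behind Doeblin's universal laws \cite[Chapter XVII]{Feller}. No result of \cite{BBC} is used in the proofs.

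The article is organized as follows. Section \ref{sec:notation} gives the notation and hypotheses. Section \ref{sec:mix} states an inequality for vectors with a constant sum, and a matching example. Section \ref{sec:univ} shows that such examples can be realized by conditioned i.i.d.\ summands. Section \ref{sec:gibbs} derives the results on the Gibbs principle. The longer proofs are in Section \ref{sec:app}.

\section{Notation and hypotheses}\label{sec:notation}

The variation distance is $d(P,P'):=\sup_A|P(A)-P'(A)|$. The marginal of the first $k$ coordinates under $P$ is $P_k$. We identify a density with the law that it defines. Unless stated otherwise, $c$ and $C$ are positive absolute constants, whose values may change from line to line.

Let $H_n:=\{y\in\R^n:y_1+\dots+y_n=0\}$, with the measure $dy_1\cdots dy_{n-1}$. Let $f\ge0$ be a Borel function on $\R$. We use two objects attached to $f$, when they exist:
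\begin{itemize}
\item $P^f$ is the law on $H_n$ with density proportional to $\prod_{i=1}^nf(y_i)$;
\item $f^\circ$ is the probability density with mean zero that is proportional to $e^{ty}f(y)$ for some $t$.
\end{itemize}
Neither changes when $f$ is multiplied by the exponential of an affine function.

For $f=p(a+\sigma\,\cdot)$ with $\sigma>0$, $P^f$ is the law of $((X_i-a)/\sigma)_{i\le n}$ given $S_1^n=na$, and $f^\circ$ is the corresponding rescaling of $\Pi^a$. The conditional law is defined when $0<p^{*n}(na)<\infty$. We set
\[
\Delta_{n,k}(a):=d\big(P^f_k,(f^\circ)^{\otimes k}\big),\qquad
D_{n,k}(a):=\inf_{\nu_1,\dots,\nu_k}d\big(P^f_k,\nu_1\otimes\dots\otimes\nu_k\big),
\]
where the infimum is over all probability measures on $\R$. Thus $\Delta_{n,k}$ is the error in the Gibbs principle, and $D_{n,k}\le\Delta_{n,k}$ is the distance to independence. Both are nondecreasing in $k$ and do not depend on $\sigma$.

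The following hypotheses are used only for the examples. The function $g:(0,\infty)\to\R$ is convex, $g(x)/x\to\infty$, and $g''$ is continuous and positive for large $x$. The function $\sigma:=(g'')^{-1/2}$ satisfies, as $x\to\infty$,
\begin{equation}\label{H}
\sigma(x)=o(x),\qquad \frac{\sigma(x+y\sigma(x))}{\sigma(x)}\to1\quad\text{locally uniformly in }y.
\end{equation}
This is the self-neglecting condition of \cite{BKR}. Finally, $Q\ge0$ is an arbitrary function with $Q(x)\to\infty$. We consider densities
\begin{equation}\label{p}
p(x)\propto\exp(-g(x)+q(x)),\quad x>0,\qquad q\in C^\infty,\quad |q|\le Q.
\end{equation}

\begin{example}
Both cases of \cite{BBC} satisfy (\ref{H}). In the regularly varying case, $\sigma$ is regularly varying with index smaller than $1$. In the rapidly varying case, let $\psi$ be the inverse of $g'$. Then $\psi'$ is regularly varying with index $-1$ and $t\psi''(t)/\psi'(t)\to-1$. Hence $\sigma'(\psi(t))=\psi''(t)/(2\psi'(t)^{3/2})\to0$, which implies (\ref{H}). In particular, Weibull densities with shape parameter larger than $1$, and $g(x)=e^{x-1}$, are covered.
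\end{example}

We shall use the following continuity property several times.

\begin{lemma}\label{lem:cont}
Let $f_l\to f$ pointwise, where all functions are nonnegative and Borel, and $f>0$ near $0$. Suppose that for each $L$ there is $C_L$ such that $f_l(y)\le C_Le^{-L|y|}$ for all $y$ and all large $l$. Then $P^{f_l}\to P^f$ and $f_l^\circ\to f^\circ$ in variation.
\end{lemma}

\begin{proof}
The first claim is dominated convergence on $H_n$. The convex functions $t\mapsto\int e^{ty}f_l(y)\,dy$ converge pointwise to a strictly convex function which tends to infinity at $\pm\infty$. Hence their minimizers converge. These are the tilting parameters, and dominated convergence gives the second claim.
\end{proof}

\section{Almost independent variables with a constant sum}\label{sec:mix}

In this section there is no conditioning. Let $Y_1,\dots,Y_m$ be real random variables with laws $\mu_1,\dots,\mu_m$. Summing over ordered tuples of distinct indices, put
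\[
\eta_2:=\sum_{i,j}d\big(\mathcal L(Y_i,Y_j),\mu_i\otimes\mu_j\big),\qquad
\eta_3:=\sum_{i,j,l}d\big(\mathcal L(Y_i,Y_j,Y_l),\mu_i\otimes\mu_j\otimes\mu_l\big).
\]

\begin{proposition}\label{prop:ineq}
Suppose that $m\ge3$, that the $\mu_i$ have no atoms, and that $Y_1+\dots+Y_m$ is almost surely constant. Then
\[
m\eta_2\ge c\qquad\text{and}\qquad N\eta_2+\frac{\eta_3}{N}\ge c\quad\text{for all real }N\in[1,m).
\]
\end{proposition}

The proof is postponed to Section \ref{app:ineq}.

Let $\mathcal E_n$ be the set of pairs $(P,\nu)$, where $P$ is an exchangeable law on $H_n$ and $\nu$ is an absolutely continuous law on $\R$. The next result, with all $\alpha_k=0$, provides the extremal examples. The numbers $\alpha_k$ allow us to add a prescribed amount of dependence.

\begin{proposition}\label{prop:ex}
Let $n\ge222$, let $r$ be an integer with $11\le r\le n/2$, and let $0\le\alpha_1\le\dots\le\alpha_n\le1$. There is $(P,\nu)\in\mathcal E_n$ such that, for all $1\le k\le n$,
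\begin{equation}\label{ex}
\big|d(P_k,\nu^{\otimes k})-\alpha_k\big|\le C\Big(\frac{k\alpha_k}{n}+\frac{k^2}{rn^2}+\frac{k(k-1)(k-2)\,r}{n^3}\Big).
\end{equation}
\end{proposition}

The proof is postponed to Section \ref{app:ex}.

\section{Universality under extreme events}\label{sec:univ}

Conditioned i.i.d.\ samples form a small subclass of the exchangeable vectors with a constant sum, and the tilted law is tied to the conditional law. We show that both restrictions disappear in the limit, as long as we observe fewer than half of the summands.

Fix $n\ge3$. The \emph{profile} of $(P,\nu)\in\mathcal E_n$ is the vector $(d(P_k,\nu^{\otimes k}))_{1\le k<n/2}$. We say that a sequence converges in $\mathcal E_n$ if both of its components converge weakly and the profiles converge to the profile of the limit. This makes $\mathcal E_n$ a subspace of a separable metric space. Convergence of both components in variation implies convergence in $\mathcal E_n$.

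Let $\mathcal F$ be the set of probability densities with mean zero of the form
\[
f(y)=\exp\big(-y^2/2+\ell(y)+\kappa(y)\big),\qquad \ell\text{ affine},\quad\kappa\in C_c^\infty(\R).
\]

\begin{proposition}\label{prop:dense}
For every $n\ge3$, the pairs $(P^f,f)$ with $f\in\mathcal F$ are dense in $\mathcal E_n$.
\end{proposition}

The proof is postponed to Section \ref{app:dense}. It multiplies $f$ by a Riesz product, whose oscillations change the law of the whole conditioned sample but cannot be detected from fewer than $n/2$ summands.

\begin{theorem}\label{thm:univ}
Let $g$ and $Q$ be as in Section \ref{sec:notation}. There is a density $p$ of the form (\ref{p}) with the following property. For every $n\ge3$ and every $(P,\nu)\in\mathcal E_n$, there is a sequence of levels $a\to\infty$ along which:
\begin{enumerate}
\item[(i)] the law of $((X_i-a)/\sigma(a))_{i\le n}$ given $S_1^n=na$ converges weakly to $P$;
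\item[(ii)] the image of $\Pi^a$ under $x\mapsto(x-a)/\sigma(a)$ converges weakly to $\nu$;
\item[(iii)] $\Delta_{n,k}(a)\to d(P_k,\nu^{\otimes k})$ for every $k<n/2$.
\end{enumerate}
\end{theorem}

If the shape of $p$ is not prescribed, then the levels can be.

\begin{theorem}\label{thm:levels}
Let $0<a_3<a_4<\cdots$ tend to infinity. For each $n\ge3$ let $(P^{(n)},\nu_n)\in\mathcal E_n$ and $\varepsilon_n>0$. There is a $C^\infty$ density on $(0,\infty)$, with an everywhere finite moment generating function, such that
\[
\big|\Delta_{n,k}(a_n)-d(P^{(n)}_k,\nu_n^{\otimes k})\big|\le\varepsilon_n\qquad(n\ge3,\ k<n/2).
\]
\end{theorem}

Both theorems are proved in Section \ref{app:univ}.

\section{The fastest rate in Gibbs' conditional principle}\label{sec:gibbs}

\subsection{A lower bound for all densities and all levels}

\begin{theorem}\label{thm:lower}
Let $p$ be any probability density on $\R$, let $2\le k<n$, and let $a$ satisfy $0<p^{*n}(na)<\infty$. Then
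\[
D_{n,k}(a)\ge c\,\tau_{n,k}.
\]
\end{theorem}

\begin{proof}
Work under the conditional law and write $D=D_{n,k}(a)$. Split the summands into $m\ge3$ nonempty blocks, with sums $Y_1,\dots,Y_m$. These have densities and their total is constant.

Consider $j$ blocks which together contain at most $k$ summands. By exchangeability, the joint law of their sums is within $D$ of the set of product measures. It is therefore within $(j+1)D$ of the product of its own marginals.

If $k=2$, use $m=n$ singletons. Then $\eta_2\le3n^2D$, and Proposition \ref{prop:ineq} gives $3n^3D\ge c$.

If $k\ge3$, put $b=\lfloor k/3\rfloor\ge k/5$ and use $m=\lceil n/b\rceil\le6n/k$ blocks of size at most $b$. Then $\eta_2\le3m^2D$ and $\eta_3\le4m^3D$. Proposition \ref{prop:ineq} with $N=\sqrt m$ gives $7m^{5/2}D\ge c$.
\end{proof}

\subsection{The lower bound is attained}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ for which the two inequalities
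\begin{equation}\label{sharp}
\Delta_{n,k}(a)\le C\,\tau_{n,k},\qquad \Delta_{n,k+1}(a)\ge1-Ck/n
\end{equation}
hold simultaneously in each of the following situations.
\begin{enumerate}
\item[(i)] For the density of Theorem \ref{thm:univ} and all $2\le k<n$, they hold at arbitrarily large levels $a$.
\item[(ii)] Let $0<a_3<a_4<\cdots$ tend to infinity and let $2\le k_n<n$. For some $C^\infty$ density on $(0,\infty)$ with an everywhere finite moment generating function, they hold with $k=k_n$ and $a=a_n$ for all $n\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $n<121k$, then (\ref{sharp}) is trivial for large $C$. Otherwise $n\ge242$ and $k+1<n/2$. Apply Proposition \ref{prop:ex} with $\alpha_j=\mathbf 1\{j>k\}$. Take $r=\lfloor n/2\rfloor$ if $k=2$, and $r=\lceil\sqrt{n/k}\,\rceil$ if $k\ge3$. We obtain
\[
d(P_k,\nu^{\otimes k})\le C\tau_{n,k},\qquad d(P_{k+1},\nu^{\otimes(k+1)})\ge1-Ck/n.
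\]
Now apply Theorem \ref{thm:univ}, or Theorem \ref{thm:levels} with $\varepsilon_n=n^{-3}\le\tau_{n,k}$.
\end{proof}

\begin{remark}
There is no positive universal lower bound for $k=1$. Take for $P$ a nondegenerate exchangeable Gaussian law on $H_n$, and $\nu=P_1$. The density of Theorem \ref{thm:univ} then has $\liminf_{a\to\infty}\Delta_{n,1}(a)=0$ for each $n\ge3$.
\end{remark}

\begin{remark}
For large $n$, the best rates for pairs and for triples cannot occur at the same level. Indeed, for $n\ge4$ and every density,
\[
D_{n,2}(a)\,D_{n,3}(a)\ge cn^{-5}.
\]
To see this, put $N=(nD_{n,3}/D_{n,2})^{1/2}\ge1$. If $N<n$, apply Proposition \ref{prop:ineq} to singletons. If $N\ge n$, then $D_{n,2}D_{n,3}\ge nD_{n,2}^2$ and Theorem \ref{thm:lower} applies. The trade-off is sharp: for $n\ge222$ and integers $\sqrt n\le r\le n/2$, Proposition \ref{prop:ex} and Theorem \ref{thm:univ} give levels with $\Delta_{n,2}\le C/(rn^2)$ and $\Delta_{n,3}\le Cr/n^3$.
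\end{remark}

\subsection{On thresholds for conditional independence}

We can now say which block lengths can be thresholds for asymptotic independence.

\begin{corollary}
Let $2\le k_n<n$.
\begin{enumerate}
\item[(i)] If $D_{n,k_n}(a_n)\to0$ for some density and some levels $a_n$, then $k_n=o(n)$.
\item[(ii)] If $k_n=o(n)$, then for the density of Theorem \ref{thm:univ} there are levels $a_n\to\infty$ with
\[
\Delta_{n,k_n}(a_n)\to0,\qquad\Delta_{n,k_n+1}(a_n)\to1,\qquad\liminf_{n\to\infty} D_{n,k_n+1}(a_n)\ge\tfrac13.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Only the last inequality is not contained in Theorems \ref{thm:lower} and \ref{thm:sharp}. Suppose that $\nu_1\otimes\dots\otimes\nu_{k+1}$ is within $D$ of the conditional law of $X_1^{k+1}$. Then $\nu_1\otimes\dots\otimes\nu_k$ and $\nu_{k+1}$ are within $D+\Delta_{n,k}$ of $(\Pi^a)^{\otimes k}$ and $\Pi^a$ respectively. Hence $\Delta_{n,k+1}\le3D_{n,k+1}+2\Delta_{n,k}$.
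\end{proof}

More generally, the error can follow any nondecreasing curve, up to a small correction.

\begin{corollary}
Let $p$ be the density of Theorem \ref{thm:univ}, let $n\ge222$, and let $0\le\alpha_1\le\dots\le\alpha_n\le1$. There are arbitrarily large levels $a$ such that
\[
|\Delta_{n,k}(a)-\alpha_k|\le C\Big(\frac{k\alpha_k}{n}+\frac{k^2}{n^2}\Big)\qquad\text{for all }k<n/2.
\]
\end{corollary}

\begin{proof}
Take $r=11$ in Proposition \ref{prop:ex} and apply Theorem \ref{thm:univ}.
\end{proof}

\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:ineq}}\label{app:ineq}

We may assume that $\eta_2\le1$. Fix $N\in[1,m)$, put $\gamma=1/20$, and let $u(y)=\max(-1,\min(y,1))$.

\medskip\noindent\textbf{Step 1: two truncation levels.}
Subtracting medians, we may assume that $P(Y_i>0)=P(Y_i<0)=1/2$. Multiplying all the $Y_i$ by one positive constant, we may also assume that
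\[
\sum_iE\,u(Y_i)^2=N.
\]
This is possible because the left side runs continuously from $0$ to $m$ as the constant runs from $0$ to $\infty$.

Put $W_i=Y_i-u(Y_i)$. By continuity there is $t>0$ such that
\begin{equation}\label{t}
\frac Nt+\sum_iE\,|u(W_i/t)|=\gamma.
\end{equation}
Define
\[
\xi_i=u(Y_i)-Eu(Y_i),\qquad\zeta_i=u(W_i/t),\qquad b_i=\mathbf 1\{|W_i|\ge t\},
\]
\[
U=\sum_i\xi_i,\qquad V=\sum_i|\zeta_i|,\qquad B=\sum_ib_i,\qquad T=\frac Ut+\sum_i\zeta_i,\qquad\beta=EB.
\]
Then $t\ge20N$, $|\xi_i|\le2$, $\sum_iE\xi_i^2\le N$, $B\le V$ and $\beta\le EV\le\gamma$. By hypothesis,
\begin{equation}\label{s}
s:=\frac Ut+\sum_i\frac{W_i}t
\end{equation}
is constant, and $T=s$ on $\{B=0\}$.

\medskip\noindent\textbf{Step 2: comparison with independent variables.}
Replacing a law by another at distance $d$ changes the expectation of a function by at most $Ad$ if its values lie in $[0,A]$, and by at most $2Ad$ if they lie in $[-A,A]$. Therefore
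\begin{equation}\label{m1}
EU^2\le N+8\eta_2\le9N,
\end{equation}
\begin{equation}\label{m2}
\sum_lE\big[b_l(V-|\zeta_l|)\big]\le\gamma\beta+\eta_2,\qquad E[BV]\le2\beta+\eta_2.
\end{equation}
Let $G=\sum_lG_l$, where $G_l\in[0,1]$ is a function of $Y_l$. Expanding the square gives
\[
\sum_lE\big[G_l(U-\xi_l)^2\big]\le N\,EG+4\eta_2+8\eta_3.
\]
Since $U^2\le8+2(U-\xi_l)^2$, we obtain
\begin{equation}\label{m3}
E[U^2G]\le10N\,EG+16(\eta_2+\eta_3).
\end{equation}
This applies to $G=B$ and to $G=V$.

Next let $F_1,F_2$ be bounded nondecreasing functions vanishing at $0$, and let $Y'$ be an independent copy of $Y=Y_i$. The product $(F_1(Y)-F_1(Y'))(F_2(Y)-F_2(Y'))$ is nonnegative. On $\{YY'<0\}$ it is at least $(F_1F_2)(Y)+(F_1F_2)(Y')$. Hence
\[
\operatorname{Cov}(F_1(Y),F_2(Y))\ge\tfrac12E(F_1F_2)(Y).
\]
Since $u(Y_i)\zeta_i=|\zeta_i|$, this and (\ref{t}) give $\sum_iE[\xi_i(\xi_i/t+\zeta_i)]\ge\gamma/2$. For $i\ne j$, the variable $\xi_i(\xi_j/t+\zeta_j)$ is bounded by $2.2$ in absolute value and would have mean zero under independence. Thus
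\begin{equation}\label{m4}
E[UT]\ge\gamma/2-5\eta_2.
\end{equation}

\medskip\noindent\textbf{Step 3: use of the constraint.}
We have $P(B=0)\ge1-\gamma$. By (\ref{t}) and (\ref{m1}), it follows that $(1-\gamma)|s|\le E|T|\le3\gamma$. So $|s|\le1/4$.

If $b_l=1$, then
\[
1\le|s|+|U|/t+(V-|\zeta_l|).
\]
This is clear if $b_j=1$ for some $j\neq l$, and otherwise it follows from (\ref{s}). Multiply by $b_l$, sum over $l$, and use (\ref{m2}) to obtain
\begin{equation}\label{k1}
\tfrac34\beta\le E[|U|B]/t+\gamma\beta+\eta_2.
\end{equation}
Since $EU=0$, we have $E[UT]=E[U(T-s)\mathbf 1_{B\ge1}]$. On $\{B\ge1\}$ we have $V\ge1$, so $|T-s|\le|U|/t+2V$. With (\ref{m4}) this yields
\begin{equation}\label{k2}
\gamma/2-5\eta_2\le E[U^2B]/t+2E\big[|U|V\mathbf 1_{B\ge1}\big].
\end{equation}

\medskip\noindent\textbf{Step 4: the two inequalities.}
First take $N=m/2$. Then $|U|\le4N\le t/5$. So (\ref{k1}) gives $\beta\le2\eta_2$, and (\ref{m2}) gives $E[BV]\le5\eta_2$. The right side of (\ref{k2}) is then at most $42N\eta_2$. Hence $m\eta_2\ge c$.

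Now take any $N\in[1,m)$ and put $x=N\eta_2+\eta_3/N$. We may assume that $x\le1$, so that $\eta_3\le N$. Insert $|U|/t\le1/4+U^2/t^2$ in (\ref{k1}) and use (\ref{m3}). This gives
\[
(\tfrac12-\gamma)\beta\le\gamma^2\big(10\beta+16\eta_2+16\eta_3/N^2\big)+\eta_2,
\]
whence $\beta\le3x/N$. By (\ref{m2}) and (\ref{m3}),
\[
E[BV]\le7x/N,\qquad E[U^2B]/t\le3x,\qquad E[U^2V]\le33N.
\]
The Cauchy--Schwarz inequality gives
\[
E\big[|U|V\mathbf 1_{B\ge1}\big]\le\big(E[U^2V]\,E[BV]\big)^{1/2}\le16\sqrt x.
\]
So (\ref{k2}) implies $1/40\le8x+32\sqrt x\le40\sqrt x$, which completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

For a random finite list of points $(x_i)$, write $\rho=E\sum_i\delta_{x_i}$ and $\rho_2=E\sum_{i\ne j}\delta_{(x_i,x_j)}$. Under a Poisson law, $K:=\rho\otimes\rho-\rho_2$ would vanish. If the sum of the points is constant, then
\begin{equation}\label{rule}
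\int_y y\,K(dx,dy)=x\,\rho(dx).
\end{equation}
We denote by $\|\cdot\|$ the total variation norm of a signed measure.

\medskip\noindent\textbf{Step 1: a list whose kernel $K$ is a positive combination of product measures.}
Consider the Haar probability measure on
\[
\{(u_1,\dots,u_5)\in[-\tfrac12,\tfrac12)^5:\ u_1+\dots+u_5\in\Z\},
\]
viewed as a subgroup of the torus. Under it, any four coordinates are independent and uniform. Reweight this measure by the positive density $1-\frac16\sum_{i<j}u_iu_j$, and call $(1+u_1,\dots,1+u_5)$ a \emph{quintuple}. The sum of a quintuple is an integer, and any four of its members have a joint density. Each $u_i$ is uniform, and each pair $(u_i,u_j)$ has density $1-u_iu_j/6$.

Take one or two independent quintuples, with probability $1/2$ each, and let $S\le15$ be their total sum. Add $100-S$ points equal to $1$. The resulting \emph{base list} has sum $100$ and at most $110$ points.

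Let $I=[1/2,3/2]\setminus\{1\}$. Let $\lambda_0$ be Lebesgue measure on $I$, and put $\lambda_1(dx)=(x-1)\lambda_0(dx)$. Then $h_\pm:=\lambda_0\pm2\lambda_1$ are probability measures. We have $\rho=\frac{15}2\lambda_0+\frac{185}2\delta_1$. On $I\times I$ we have $\rho_2=55\,\lambda_0^{\otimes2}-5\,\lambda_1^{\otimes2}$, and so
\[
K|_{I\times I}=\tfrac54\lambda_0^{\otimes2}+5\lambda_1^{\otimes2}=\tfrac58\big(h_+^{\otimes2}+h_-^{\otimes2}\big).
\]
Since $\int y\,\lambda_0(dy)=1$ and $\int y\,\lambda_1(dy)=1/12$, identity (\ref{rule}) gives, on $I$,
\[
K(\cdot\times\{1\})=\tfrac{25}4\lambda_0+\tfrac{85}{12}\lambda_1=A_+h_++A_-h_-,\qquad A_+=\tfrac{235}{48},\quad A_-=\tfrac{65}{48}.
\]
It also gives $K(\{(1,1)\})=\frac{185}2-\frac{25}4-\frac{85}{144}>85$. Since $\frac85(A_+^2+A_-^2)<63$, there is $A_0>0$ such that
\[
K=\tfrac58\sum_\pm\big(h_\pm+\tfrac85A_\pm\delta_1\big)^{\otimes2}+A_0\,\delta_1^{\otimes2}.
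\]
Thus $K=\Lambda\,E[\mu\otimes\mu]$, where $\mu$ is a random probability measure on $[1/2,3/2]$ and $\Lambda=\|K\|<100$.

\medskip\noindent\textbf{Step 2: the rare cluster.}
Independently of the base list, form a second list. With probability $1-\Lambda/(r(r-1))$ it is empty. Otherwise, draw $\mu$, draw $r$ independent points from $\mu$, and add one more point equal to minus their sum. The measures $\rho',\rho_2'$ of this list satisfy
\[
\|\rho'\|\le C/r,\qquad\|\rho_2'-K\|\le C/r.
\]
Indeed, the pairs among the first $r$ points contribute exactly $K$ to $\rho_2'$.

The union of the two lists has sum $100$. It consists of $M\le111+r\le n$ nonzero points, and $EM^2\le C$, $EM^3\le Cr$. By independence, its measures $\rho^*,\rho_2^*$ satisfy
\begin{equation}\label{cancel}
\|\rho_2^*-\rho^*\otimes\rho^*\|=\|-K+\rho_2'-\rho'\otimes\rho'\|\le C/r.
\end{equation}

Complete the list with zeros to length $n$, and apply an independent uniform permutation. Call the resulting vector $X$, its law $P^0$, and its one-dimensional marginal $\nu_0$. We claim that
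\begin{equation}\label{atomic}
d(P^0_k,\nu_0^{\otimes k})\le C\Big(\frac{k^2}{rn^2}+\frac{k(k-1)(k-2)\,r}{n^3}\Big).
\end{equation}

For $x\in\R^k$, expand $\delta_x=\bigotimes_i(\delta_0+(\delta_{x_i}-\delta_0))$ and keep the terms with at most two factors $\delta_{x_i}-\delta_0$. Let $L$ be the number of nonzero coordinates of $x$. The remainder vanishes if $L\le2$. Otherwise its norm is at most $2+2L+4\binom L2\le20\binom L3$. Under either $P_k^0$ or $\nu_0^{\otimes k}$ we have $E\binom L3\le C\binom k3r/n^3$.

The terms with at most one such factor have the same expectation under the two laws. For each of the $\binom k2$ terms with two factors, the expectations differ in norm by at most
\[
4\Big\|\frac{\rho_2^*}{n(n-1)}-\frac{\rho^*\otimes\rho^*}{n^2}\Big\|\le\frac{C}{rn^2}+\frac C{n^3}\le\frac{C}{rn^2},
\]
by (\ref{cancel}). This proves (\ref{atomic}).

\medskip\noindent\textbf{Step 3: adding noise.}
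Let $J\in\{1,\dots,n,\infty\}$ satisfy $P(J\le k)=\alpha_k$. On $\{J=\infty\}$, let $Z_1,\dots,Z_n$ be independent and uniform on $[0,1)$. On $\{J<\infty\}$, put
\[
Z_i=\sum_{j=0}^{J-2}\Theta_j\,\pi(i)^j\pmod 1,
\]
where the $\Theta_j$ are independent and uniform on $[0,1)$, and $\pi$ is an independent uniform permutation of $\{1,\dots,n\}$. An empty sum is zero. The vector $Z$ is exchangeable, and we take it independent of $X$ and of all the variables used to build $X$.

Given $J>k$, the variables $Z_1,\dots,Z_k$ are independent and uniform, because a nonsingular integer Vandermonde matrix preserves Haar measure on the torus. Given $J\le k$, they satisfy a nontrivial integer linear relation modulo $1$, so $(Z_1,\dots,Z_k)$ lies in a fixed Lebesgue null set.

For $\epsilon>0$ let $P'$ be the law of $X'=X+\epsilon Z$. Let $\nu$ be the convolution of $\nu_0$ with the uniform law on $[0,\epsilon)$; it is absolutely continuous. Conditioning on $\{J>k\}$ and on its complement gives
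\[
d(P_k',\nu^{\otimes k})\le\alpha_k+d(P_k^0,\nu_0^{\otimes k}).
\]
On the event $\{J\le k,\ X_1=\dots=X_k=0\}$, the first $k$ coordinates of $X'$ lie in a fixed null set. Hence
\[
d(P_k',\nu^{\otimes k})\ge\alpha_k(1-k\,EM/n).
\]
By (\ref{atomic}), $P'$ satisfies (\ref{ex}) for every $\epsilon$.

\medskip\noindent\textbf{Step 4: restoring the constraint.}
Subtract $\epsilon\sum_iZ_i$ from the coordinate of $X'$ occupied by the first member of the first quintuple. The new vector is exchangeable and has sum $100$. Let $P''$ be its law.

Condition on $Z$, on the permutation of Step 2, on the sum of the first quintuple, and on all the entries outside this quintuple. These entries depend on the quintuple only through its sum, which is integer valued. So any four members of the quintuple still have a joint density. Suppose that not all five members fall among the first $k$ coordinates. By continuity of translations in $L^1$, the subtraction then changes the conditional law of these $k$ coordinates by $o(1)$ in variation as $\epsilon\to0$. Dominated convergence gives
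\[
\limsup_{\epsilon\to0}d(P_k'',P_k')\le\binom k5\Big/\binom n5\le C\,\frac{k(k-1)(k-2)}{n^3}.
\]
Hence $P''$ satisfies (\ref{ex}) for all $k$ when $\epsilon$ is small enough. Translating every coordinate, and $\nu$, by $-100/n$ gives an element of $\mathcal E_n$.\qed

\subsection{Proof of Proposition \ref{prop:dense}}\label{app:dense}

\noindent\textbf{Step 1: reduction.}
We first show that the pairs $(P^*,f)$ of the following form are dense in $\mathcal E_n$:
\begin{equation}\label{special}
f\in\mathcal F,\qquad dP^*\propto e^{\Psi}dP^f,\qquad\Psi(y)=\sum_{j=1}^Jc_j\prod_{i=1}^nu_j(y_i),
\end{equation}
with $c_j=\pm1$ and $u_j\in C_c^\infty(\R)$.

Let $(P,\nu)\in\mathcal E_n$. Convolve $P$ with a nondegenerate centered exchangeable Gaussian law on $H_n$ whose variance tends to zero. The resulting laws converge weakly to $P$. Their profiles converge as well. The lower bound holds because variation distance is weakly lower semicontinuous. The upper bound holds because convolution contracts the distance and moves the absolutely continuous law $\nu^{\otimes k}$ by $o(1)$ in variation. We may thus assume that $P$ has a density on $H_n$.

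Next, $\nu$ is a limit in variation of smooth, compactly supported densities $\nu'$ with mean zero, since the mean can be corrected by a small mass placed far away. If $\phi$ is the standard normal density and $0<\delta<1$, then $(1-\delta)\nu'+\delta\phi\in\mathcal F$. We may thus assume that $\nu=f\in\mathcal F$.

The symmetric function $dP/dP^f$ can be approximated in $L^1(P^f)$ by functions $W+\delta$, where $\delta>0$ and $W\in C_c(\R^n)$ is nonnegative and symmetric. By the Stone--Weierstrass theorem, $\log(1+W/\delta)$ is a uniform limit of linear combinations of tensor products of functions in $C_c^\infty(\R)$. After symmetrization and polarization, these combinations have the form of $\Psi$. This proves the reduction.

From now on we fix $(P^*,f)$ as in (\ref{special}) and approximate it.

\medskip\noindent\textbf{Step 2: a Riesz product on a larger group.}
Let $\T=\R/2\pi\Z$, with its Haar probability measure. Put $\varphi_j=0$ if $c_j=1$ and $\varphi_j=\pi/n$ if $c_j=-1$, so that $\cos(n\varphi_j)=c_j$. Let $M$ be a large integer and $\epsilon=(2M)^{-1/n}$. For $y\in\R$ and $z\in\T^{JM}$ define
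\[
R(y,z)=\prod_{j=1}^J\prod_{l=1}^M\big(1+2\epsilon\,u_j(y)\cos(z_{jl}+\varphi_j)\big),\qquad F(y,z)=f(y)R(y,z).
\]
For large $M$ every factor is at least $1/2$. Then $R(y,\cdot)$ is a probability density for each $y$, and $F$ is a probability density on the group $\R\times\T^{JM}$. Let $\widehat P$ be the law of $n$ independent variables $(y_i,z^{(i)})$ with density $F$, conditioned to have sum zero in this group.

Convolution on $\T$ satisfies
\[
\big(1+2\alpha\cos(\cdot+\varphi)\big)*\big(1+2\alpha'\cos(\cdot+\varphi')\big)=1+2\alpha\alpha'\cos(\cdot+\varphi+\varphi').
\]
Therefore the law $P^{[M]}$ of $y=(y_1,\dots,y_n)$ under $\widehat P$ has, with respect to $P^f$, a density proportional to
\[
\prod_{j=1}^J\Big(1+\frac{c_j}M\prod_{i=1}^nu_j(y_i)\Big)^M.
\]
This converges uniformly to $e^\Psi$. So $P^{[M]}\to P^*$ in variation as $M\to\infty$.

Now fix $k<n/2$ and condition on $y$. The vectors $(z_{jl}^{(i)})_{i\le n}$, indexed by $(j,l)$, are independent. For a given $(j,l)$, compare the law of $(z^{(i)}_{jl})_{i\le k}$ with the product of the densities $1+2\epsilon u_j(y_i)\cos(\cdot+\varphi_j)$, $i\le k$. The likelihood ratio is
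\[
\frac{1+2\epsilon^{n-k}\big(\prod_{i>k}u_j(y_i)\big)\cos\big((n-k)\varphi_j-\sum_{i\le k}z_{jl}^{(i)}\big)}{1+2\epsilon^nc_j\prod_{i\le n}u_j(y_i)}.
\]
It has mean $1$ and differs from $1$ by at most $A\epsilon^{n-k}$, where $A$ depends only on $n$ and the $u_j$. Hence the $\chi^2$ divergence of the conditional law of $(z^{(1)},\dots,z^{(k)})$ from $\bigotimes_{i\le k}R(y_i,\cdot)$ is at most
\[
\big(1+A^2\epsilon^{2(n-k)}\big)^{JM}-1\le\exp\big(\tfrac12A^2J\epsilon^{n-2k}\big)-1.
\]
This tends to zero uniformly in $y$, because $k<n/2$.

So $\widehat P_k$ is within $o(1)$ in variation of the law obtained from $P_k^{[M]}$ by adjoining $z^{(i)}$ drawn independently from $R(y_i,\cdot)$. The same operation turns $f^{\otimes k}$ into $F^{\otimes k}$, and it preserves variation distance. Consequently
\begin{equation}\label{lifted}
d(\widehat P_k,F^{\otimes k})\longrightarrow d(P_k^*,f^{\otimes k})\qquad(M\to\infty,\ k<n/2).
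\end{equation}

\medskip\noindent\textbf{Step 3: return to the real line.}
Fix $M$. For $\omega>0$ put
\[
\mathbf w=(\omega,\omega^2,\dots,\omega^{JM}),\qquad f_\omega(y)=F(y,y\mathbf w).
\]
As $\omega\to\infty$, we have $|\mathbf m\cdot\mathbf w|\to\infty$ for every nonzero integer vector $\mathbf m$. We need two consequences.

First, let $G$ be continuous on $\R^j\times(\T^{JM})^j$ and dominated by an integrable function of its first argument. Then
\begin{equation}\label{average}
\int G(y,y_1\mathbf w,\dots,y_j\mathbf w)\,dy\longrightarrow\iint G(y,z)\,dz\,dy.
\end{equation}
To see this, restrict $y$ to a large cube, approximate $G$ uniformly by trigonometric polynomials in $z$ with continuous coefficients, and apply the Riemann--Lebesgue lemma.

Second, for $j\ge2$,
\begin{equation}\label{conv}
\sup_x\big|f_\omega^{*j}(x)-F^{*j}(x,x\mathbf w)\big|\longrightarrow0.
\end{equation}
Indeed, $F=\sum_{\mathbf m}F_{\mathbf m}(y)e^{i\mathbf m\cdot z}$ is a finite sum with Schwartz coefficients. Expand $f_\omega^{*j}$ accordingly. The terms whose $j$ indices are all equal add up to $F^{*j}(x,x\mathbf w)$. The Fourier transform of any other term is a product of translates of fixed Schwartz functions, two of which drift apart. It tends to zero in $L^1$, so the term tends to zero uniformly.

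By (\ref{average}) with $j=n-1$, $P^{f_\omega}$ converges weakly to $P^{[M]}$. For $k<n/2$ we have $n-k\ge2$, and (\ref{conv}) and (\ref{average}) give
\[
\big\|P_k^{f_\omega}-f_\omega^{\otimes k}\big\|_{1}
=\int\prod_{i\le k}f_\omega(y_i)\,\Big|\frac{f_\omega^{*(n-k)}(-\sum_{i\le k}y_i)}{f_\omega^{*n}(0)}-1\Big|\,dy
\longrightarrow2\,d(\widehat P_k,F^{\otimes k}).
\]

It remains to normalize and center $f_\omega$. By (\ref{average}), $f_\omega\to f$ weakly, and the moment generating functions converge everywhere. Since $f$ has mean zero, their minimizers tend to $0$. Also $f_\omega/f$ is bounded uniformly in $\omega$. Hence $\|f_\omega^\circ-f_\omega\|_1\to0$. Finally, $f_\omega^\circ\in\mathcal F$, because $y\mapsto\log R(y,y\mathbf w)$ is smooth and compactly supported, and $P^{f_\omega^\circ}=P^{f_\omega}$.

Let $\omega\to\infty$ and then $M\to\infty$. By (\ref{lifted}), $(P^*,f)$ lies in the closure of the pairs $(P^{f_\omega^\circ},f_\omega^\circ)$.\qed

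\subsection{Proofs of Theorems \ref{thm:univ} and \ref{thm:levels}}\label{app:univ}

Let $\tilde p\ge0$ be a function on $\R$, not necessarily normalized; functions on $(0,\infty)$ are extended by zero. Given $n$, a level $b$ and a scale $\sigma$, call $(P^f,f^\circ)$ with $f=\tilde p(b+\sigma\,\cdot)$ the \emph{pair of $\tilde p$ at $(n,b,\sigma)$}. Distances between pairs are measured in variation, in each component.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
We may assume that $Q(x)\le x$. By Proposition \ref{prop:dense} and separability, there is a sequence $(n_j,f_j)$, with $f_j\in\mathcal F$, such that for every $n\ge3$ each element of $\mathcal E_n$ is a limit of $(P^{f_j},f_j)$ along a subsequence with $n_j=n$. Let $\kappa_j$ be the compactly supported part of $\log f_j$.

We construct levels $b_j\to\infty$ and functions
\[
q_0=0,\qquad q_j(x)=q_{j-1}(x)+\kappa_j\Big(\frac{x-b_j}{\sigma(b_j)}\Big).
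\]
Suppose that $q_{j-1}$ is given, and let the candidate level $b=b_j$ tend to infinity. By (\ref{H}), the support of the new term eventually lies in $[b/2,2b]$. It is then disjoint from the earlier supports, and $|q_j|\le Q$ for large $b$.

Put $G_b(y)=g(b+\sigma(b)y)-g(b)-g'(b)\sigma(b)y$, with value $+\infty$ outside the domain of $g$. This function is convex and nonnegative, and it vanishes at $0$. By Taylor's formula and (\ref{H}), $G_b(y)\to y^2/2$. By convexity, for every $L>0$ and all large $b$ we have $G_b(y)\ge L|y|$ when $|y|\ge4L$.

Up to the exponential of an affine function, $e^{-g+q_j}$ evaluated at $b+\sigma(b)y$ equals
\[
\exp\big(-G_b(y)+\kappa_j(y)+q_{j-1}(b+\sigma(b)y)\big).
\]
The function $q_{j-1}$ is bounded and compactly supported. Lemma \ref{lem:cont} therefore shows that the pair of $e^{-g+q_j}$ at $(n_j,b,\sigma(b))$ tends to $(P^{f_j},f_j)$.

At the same time, $e^{-g+q_j}\to e^{-g+q_{j-1}}$ pointwise, and all these functions are dominated by $e^{-g(x)+x}$. By Lemma \ref{lem:cont} again, the pairs at $(n_i,b_i,\sigma(b_i))$, $i<j$, change by $o(1)$. Choose $b_j\ge j$ so large that all these errors are at most $2^{-j}$.

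The limit $q=\lim q_j$ is smooth and satisfies $|q|\le Q$. A last application of Lemma \ref{lem:cont} shows that the pair of $e^{-g+q}$ at $(n_j,b_j,\sigma(b_j))$ is within $2^{1-j}$ of $(P^{f_j},f_j)$. The theorem follows from the choice of the $f_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels}]
By Proposition \ref{prop:dense}, a smooth cutoff and Lemma \ref{lem:cont}, there is a nonnegative $h_n\in C_c^\infty(\R)$, positive near $0$, such that each entry of the profile of $(P^{h_n},h_n^\circ)$ is within $\varepsilon_n/2$ of the corresponding entry for $(P^{(n)},\nu_n)$.

Put $a_2=0$ and $\Gamma_n=\min(a_n-a_{n-1},a_{n+1}-a_n)$. Choose $\sigma_n>0$ so that $\sigma_n\operatorname{supp}h_n\subset[-\Gamma_n/8,\Gamma_n/8]$, and define
\[
p_n(x)=h_n\Big(\frac{x-a_n}{\sigma_n}\Big)\exp\big(-T_n(x-a_n+\Gamma_n/4)\big).
\]
These functions have disjoint supports in $(0,\infty)$.

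Suppose that $T_3,\dots,T_{n-1}$ are fixed, and let $T_n\to\infty$. Then $p_n\to0$ uniformly. The earlier supports lie to the left of $a_n-7\Gamma_n/8$, so
\[
\exp\big(T_n(x-a_n+\Gamma_n/4)\big)\sum_{j\le n}p_j(x)\longrightarrow h_n\Big(\frac{x-a_n}{\sigma_n}\Big)
\]
uniformly, with supports in a fixed bounded set. By Lemma \ref{lem:cont}, we can choose $T_n$ so large that:
\begin{itemize}
\item $p_n(x)\le e^{-x^2}$ for all $x$;
\item the pair of $\sum_{j\le n}p_j$ at $(n,a_n,\sigma_n)$ is within $2^{-n}\varepsilon_n/n$ of $(P^{h_n},h_n^\circ)$;
\item for each $i<n$, adding $p_n$ changes the pair at $(i,a_i,\sigma_i)$ by at most $2^{-n}\varepsilon_i/i$.
\end{itemize}

Let $p$ be proportional to $\sum_np_n$. It is smooth and bounded by a multiple of $e^{-x^2}$. By Lemma \ref{lem:cont}, its pair at $(n,a_n,\sigma_n)$ is within $\varepsilon_n/(4n)$ of $(P^{h_n},h_n^\circ)$. The $k$th entries of the two profiles therefore differ by at most $(k+1)\varepsilon_n/(4n)\le\varepsilon_n/2$, which completes the proof.
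\end{proof}

\end{document}
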